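# CONDITION NUMBER COMPLEXITY OF MATRIX-VECTOR ALGORITHMS FOR A FEASIBLE SYSTEM Ax = b, x ≥ 0

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many products with $A$ and $A^T$ are needed to solve a feasible system $Ax=b,\ x\ge 0$ to relative residual $\epsilon$, when its condition number in the sense of Renegar (for the $L_1$ norm on $x$ and the Euclidean norm on $b$) is at most $C$. Algorithms may be randomized, and only products are counted. The elementary algorithm of Epelman and Freund uses $O(C^2\ln(C/\epsilon))$ products, whatever the dimensions.

For algorithms whose number of products is bounded independently of the dimensions, we find the optimal error exactly. With $k$ products by $A$ and any fixed number $q>k$ of products by $A^T$, it is $(1-C^{-2})^{(k+1)/2}$. Thus about $2C^2\ln(1/\epsilon)$ products by $A$ are necessary and sufficient when $C$ is large.

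If the bound may contain powers of $\ln n$, where $n$ is the number of variables, then both exponents fall to $2/3$. We give a deterministic algorithm that uses $O\big((C\ln(1/\epsilon))^{2/3}\ln^{5/3}(2n)\big)$ products for $\epsilon\le 1/2$. For large $C$ and $e^{-C^2}\le\epsilon\le 1/C$, every randomized algorithm needs $\Omega\big((C\ln(1/\epsilon))^{2/3}\big)$ products, already when $n\le C^2$. Both lower bounds extend to the semi-definite cone.

**AMS Subject Classification:** 90C05, 90C60, 68Q17

**Keywords:** Conditioning, Oracle Complexity, von Neumann's Algorithm

## 1 Introduction

This paper concerns the work needed to solve, to high accuracy, a feasible conic linear system of the form

$$(\mathrm{FP}_d):\qquad Ax=b,\quad x\ge 0, \tag{1}$$

with data $d=(A,b)$, where $A\in R^{m\times n}$ and $b\neq 0$. We use the $L_1$ norm on $R^n$ and the Euclidean norm on $R^m$. Then $\|A\|$ is the largest Euclidean length of a column of $A$, and $\|d\|=\max\{\|A\|,\|b\|\}$. Let $\rho(d)$ be the distance from $d$ to the infeasible instances. Renegar's condition number [14] is $\mathcal C(d)=\|d\|/\rho(d)$. We call $x\ge0$ an *$\epsilon$-solution* if $\|b-Ax\|\le\epsilon\|b\|$.

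Epelman and Freund [5] extended von Neumann's algorithm (see Dantzig [3]) to general conic linear systems. For (1) and $\epsilon\le1/2$, their Theorem 6.3 shows that their algorithm CLS finds an $\epsilon$-solution in

$$O\big(\mathcal C(d)^2\ln(\mathcal C(d)/\epsilon)\big) \tag{2}$$

iterations, each of which uses a few matrix-vector products. Neither $m$ nor $n$ appears in (2). We ask how far (2) can be improved by any algorithm that learns about $A$ through such products.

Three lines of earlier work bear on this question. The first is acceleration. The problem of minimizing $\|Mx\|$ over the simplex, with $\|M\|\le 1$, can be solved to additive accuracy $\delta$ with $O(\sqrt{\ln n}/\delta)$ products; see Soheili and Peña [16] and Yu, Kılınç-Karzan and Carbonell [18]. Karmarkar, O'Carroll and Sidford [8] reduced this to $\tilde O(\delta^{-2/3})$, where the tilde hides logarithmic factors that involve the dimensions. One solve with $\delta$ of order $1/\mathcal C(d)$ halves the residual in (1). Restarting therefore gives $\tilde O(\mathcal C(d)^{2/3})\cdot\ln(1/\epsilon)$ products, the best earlier bound of this kind that we know. All of these bounds depend on $n$, and all are linear in $\ln(1/\epsilon)$.

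The second line consists of lower bounds for the same simplex problem and its dual, linear separation. Kornowski and Shamir [10] show that deterministic algorithms need $\Omega(\delta^{-2})$ queries if, in our notation, products with $M$ are restricted to reading single columns. Lower bounds for Frank-Wolfe methods, such as Jaggi's [7], rest on a similar restriction. With unrestricted products the bound of [10] is $\tilde\Omega(\delta^{-2/3})$, and Wu and Fang [17] give lower bounds for randomized algorithms. These results do not address the joint dependence on $\mathcal C(d)$ and $\ln(1/\epsilon)$ for a well-posed feasible system.

The third line concerns linear equations with spectral condition number $\kappa$. Dereziński, Epperly and Meyer [4] and Shamir [15] prove that randomized algorithms need $\Omega(\kappa\ln(1/\epsilon))$ products. This bound is linear in the condition number, whereas (2) is quadratic. Moreover, the dimension in [15] is quadratic in the number of products. For systems (1) of polynomial size we will need it to be linear, because $\mathcal C(d)$ grows with $m$ (Proposition 2.2).

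We give two answers, according to whether the bound may depend on $n$. If it may not, then (2) is essentially final. Theorems 3.1 and 4.1 show that on instances with $\mathcal C(d)\le C$, the best relative residual that can be guaranteed with $k$ products by $A$ and $q>k$ products by $A^T$ is exactly

$$\big(1-C^{-2}\big)^{(k+1)/2}.$$

A greedy deterministic algorithm attains this value. Randomization, dense or signed query vectors, and unlimited side computation gain nothing.

If powers of $\ln n$ are allowed, then even the linear dependence on $\ln(1/\epsilon)$ can be improved. Theorems 5.1 and 6.1 show that for large $C$ and $e^{-C^2}\le\epsilon\le1/C$ the complexity is

$$\big(C\ln(1/\epsilon)\big)^{2/3},$$

up to a factor $O(\ln^{5/3}n)$.

Section 2 fixes the model and collects three facts about well-posed systems. Sections 3 and 4 prove the dimension-free upper and lower bounds. Sections 5 and 6 prove the upper and lower bounds with exponent $2/3$. Section 7 discusses consequences and limitations.

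## 2 Preliminaries and the Model of Computation

For vectors, $\|\cdot\|$ always denotes the Euclidean norm and $\|\cdot\|_1$ the $L_1$ norm. The $j$th column of $A$ is $A_j$, the $j$th unit vector is $e^j$, and $\mathbf 1$ is the vector of ones. For $C>1$, let $\mathcal F(C)$ be the set of feasible instances of (1), of all sizes, with $\|d\|=1$ and $\mathcal C(d)\le C$.

An *algorithm* is given $m,n,b,C$ and $\epsilon$. It adaptively requests *forward products* $Ax$ and *transposed products* $A^Ty$ for arbitrary real vectors $x$ and $y$, and then returns a nonnegative vector. Products are exact. Between them the algorithm may use randomness and any measurable computation. We take it to be defined for every matrix $A$.

A *$(k,q)$-algorithm* requests at most $k$ forward and $q$ transposed products. Our lower bounds concern a fixed distribution of instances. By conditioning on the algorithm's random choices, it suffices to prove them for deterministic algorithms.

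The first fact is a standard characterization of $\rho(d)$; compare (54) of [5].

**Proposition 2.1** *Let $r>0$ and $M=[-b,A]$. Then (1) is feasible with $\rho(d)\ge r$ if and only if*

$$\max_j M_j^Ty\ \ge\ r\|y\|\quad\text{for all } y\in R^m. \tag{3}$$

**Proof:** Suppose (3) holds. After a perturbation of norm less than $r$, the left side is still positive for all $y\neq0$. Hence no $y$ has $A^Ty\le0$ and $b^Ty>0$, and the perturbed system is feasible by Farkas' Lemma.

Conversely, suppose a unit vector $y$ has $\max_jM_j^Ty<t$ for some $t\in(0,r)$. Replace each $A_j$ by $A_j-ty$, and $b$ by $b+ty$. Then $y$ certifies infeasibility. ∎

Condition (3) says that the convex hull of the columns of $M$ contains the ball of radius $r$ about the origin.

**Lemma 2.1** *If $M$ satisfies (3), then for all $y_1,\dots,y_K\in R^m$,*

$$\cosh\Big(r\sqrt{\textstyle\sum_i\|y_i\|^2}\Big)\ \le\ \sum_j\prod_i\cosh(M_j^Ty_i).$$

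**Proof:** Let $Y=\sum_i\pm y_i$ with independent uniform signs. By (3), $\cosh(r\|Y\|)\le\sum_j\cosh(M_j^TY)$. The expectation of this sum is the right side of the lemma. Since $s\mapsto\cosh(r\sqrt s)$ is convex and $\mathbb E\|Y\|^2=\sum_i\|y_i\|^2$, Jensen's inequality completes the proof. ∎

**Proposition 2.2** *If $d\in\mathcal F(C)$, then $m\le n$ and $m\le 2C^2\ln(2n+2)$.*

**Proof:** The convex hull of the $n+1$ columns of $M$ has an interior point, so $m\le n$. Next apply Lemma 2.1 with $r=1/C$ and $y_i=r\sqrt m\,e^i$ for $i\le m$. Using $\frac12e^s\le\cosh s\le e^{s^2/2}$, we obtain $\frac12e^{r^2m}\le(n+1)e^{r^2m/2}$. ∎

## 3 An Elementary Algorithm with Contraction Factor $\sqrt{1-C^{-2}}$

The following algorithm is a form of matching pursuit [12] over a cone, close to the method of Locatello, Tschannen, Rätsch and Jaggi [11]. We include it because we need its exact rate.

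**Algorithm MP**

- *Data:* $(A,b,k)$ with $\|d\|=1$.
- *Initialization:* $x=0$ and $v=b$.
- *Iteration $i$, $1\le i\le k+1$:*

  **Step 1** If $v=0$, return $x$. Otherwise compute $A^Tv$, and let $\theta=A_j^Tv$ be its largest component. Set $x'=x+\theta e^j$. If $i=k+1$, return $x'$.

  **Step 2** Compute $Ax'$ and $\alpha=b^TAx'/\|Ax'\|^2$. Set $x=\alpha x'$ and $v=b-\alpha Ax'$.

**Theorem 3.1** *Algorithm MP is a $(k,k+1)$-algorithm. For $d\in\mathcal F(C)$ it returns $x\ge0$ with $\|b-Ax\|\le(1-C^{-2})^{(k+1)/2}\|b\|$.*

**Proof:** At the start of each iteration, $v=b-Ax$ is orthogonal to $Ax$, so $-b^Tv=-\|v\|^2$. If $v\ne0$, the maximum in (3) for $y=v$ is therefore attained at a column of $A$. Thus $\theta\ge\|v\|/C$, and

$$\|b-Ax'\|^2=\|v-\theta A_j\|^2\le\|v\|^2-\theta^2\le(1-C^{-2})\|v\|^2 .$$

In particular $\|b-Ax'\|<\|b\|$, so $\alpha>0$. Step 2 projects $b$ onto the line through $Ax'$. This restores orthogonality and does not increase the residual. ∎

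## 4 A Matching Lower Bound for Dimension-Free Algorithms

Fix $r\in(0,1)$ and put $\gamma=\sqrt{1-r^2}$. We say that $A$ is *$\delta$-balanced* for a unit vector $b$ if

$$\|A\|\le1+\delta,\qquad \max_j|b^TA_j|\le r+\delta,\qquad \max_jA_j^Ty\ge(r-\delta)\|y\|\ \text{ for all } y. \tag{4}$$

**Definition 4.1** *Let $b$ be a fixed unit vector and $A$ a random matrix of fixed size. The pair $(A,b)$ is $(k,q,\delta)$-hard if $A$ is always $\delta$-balanced for $b$, and the output $x$ of every $(k,q)$-algorithm satisfies $\|b-Ax\|\ge\gamma^{k+1}-\delta$ with probability at least $1-\delta$.*

We construct hard pairs for all $k\ge0$, $q\ge1$ and $\delta>0$, by induction on $k$. The argument is in the spirit of round elimination in communication complexity [13].

The columns of a hard matrix are hidden among many decoy columns, and the result is rotated at random. Transposed products alone cannot locate the hidden columns. The first forward product therefore puts almost no weight on them, and can be simulated without a forward product with the hidden matrix. The decoys themselves reduce the residual only by the factor $\gamma$.

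### 4.1 The construction

Given $k,q,\delta$, choose $\eta>0$ so small that, with $\kappa=\sqrt\eta$,

$$\kappa+8\eta\le\delta\qquad\text{and}\qquad 5\eta\le\kappa\gamma^k. \tag{5}$$

In particular $\kappa\le 1/5$. If $k\ge1$, let $(A,b)$ be $(k-1,2q+1,\eta)$-hard. If $k=0$, let $A=[r,-r]$ and $b=1$. In both cases $A$ is $\eta$-balanced for $b$. Let its size be $m\times n$.

Let $m'>m+q$ and $n'>n$ be large integers, to be chosen in Lemma 4.2, and put $\sigma=(n')^{-1/4}$. Regard $E=R^m$ as a subspace of $R^{m'}$, and $A$ as a matrix with $m'$ rows. Fix a unit vector $a\in E^\perp$. The new right-hand side is the unit vector

$$b'=\gamma b+ra .$$

Let $S\subset R^{m'}$ be the set of points within distance $3\eta$ of the segment $\{\tau a:|\tau|\le\gamma\}$. Independently of $A$, draw the following objects.

- A uniformly random injection $\pi:\{1,\dots,n\}\to\{1,\dots,n'\}$. Define the $n\times n'$ matrix $\Pi$ by $(\Pi z)_i=z_{\pi(i)}$. Indices outside the range of $\pi$ are called *decoys*.
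- Vectors $c_1,\dots,c_{n'}\in R^{m'}$, independent given $\pi$. For a decoy $j$, the vector $c_j$ is uniform on $S$. Otherwise it is uniform on the ball of radius $\eta$ about the origin.
- An independent $m'\times n'$ matrix $Z$ of independent standard Gaussian entries.
- An independent matrix $O$, uniform on the group of orthogonal matrices that fix $b'$.

Let $\Gamma$ have columns $\Gamma_j=c_j-\kappa b+\sigma Z_j$, and set

$$B=A\Pi+\Gamma .$$

The term $-\kappa b$ prevents an algorithm from exploiting the noise by returning a very large vector.

Finally, fix a finite $\eta$-net $\mathcal T$ of the half-sphere $\{(\xi,u)\in R_+\times E^\perp:\xi^2+\|u\|^2=1\}$. The new matrix $A'$ has one column

$$O(\xi B_j+ru)$$

for each $j\le n'$ and each $(\xi,u)\in\mathcal T$. Thus $A'=O(BQ+Q')$, where $Q$ is a fixed nonnegative matrix and $Q'$ is a fixed matrix with columns in $E^\perp$.

Let $\mathcal N$ be the event that $\|\sigma Z_j\|\le\eta$ for all $j$. For $x'\ge0$, define

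$$s=\|Qx'\|_1,\qquad x=\frac{\Pi Qx'}{\gamma+\kappa s}\ \ge 0. \tag{6}$$

**Lemma 4.1** *On the event $\mathcal N$, the matrix $A'$ is $\delta$-balanced for $b'$, and every $x'\ge0$ satisfies*

$$\|b'-A'x'\|\ \ge\ (\gamma+\kappa s)\|b-Ax\|-4\eta s. \tag{7}$$

**Proof:** Since $O$ fixes $b'$, we may take $O=I$. Each vector $B_j+\kappa b$ lies within $4\eta$ of an ideal column. The ideal column is $A_i$ if $j=\pi(i)$, and is some $\tau a$ with $|\tau|\le\gamma$ if $j$ is a decoy.

On the half-sphere we have $\gamma\xi+r\|u\|\le1$. Since $A_i\perp u$,

$$\|\xi A_i+ru\|\le1+\eta,\qquad |b'^T(\xi A_i+ru)|\le\gamma\xi(r+\eta)+r^2\|u\|\le r+\eta .$$

For the decoys,

$$\|\xi\tau a+ru\|\le1,\qquad |b'^T(\xi\tau a+ru)|\le r.$$

Passing from an ideal column to $B_j$ costs at most $\kappa+4\eta$. By (5), this proves the first two conditions in (4).

For the third, write a unit vector $y$ as $y_E+u$ with $y_E\in E$ and $u\in E^\perp$, and let $\xi=\|y_E\|$. Choose $i$ with $A_i^Ty_E\ge(r-\eta)\xi$. Then $y^T(\xi A_i+ru)\ge r-\eta$. Moving $(\xi,u)$ to a point of $\mathcal T$ costs at most $3\eta$, and replacing $A_i$ by $B_{\pi(i)}$ costs at most $\kappa+4\eta$. The total loss is at most $\delta$.

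To prove (7), project $b'-A'x'$ onto $E$. The projection annihilates $a$ and the columns of $Q'$. What remains lies within $4\eta s$ of $\gamma b+\kappa sb-A\Pi Qx'=(\gamma+\kappa s)(b-Ax)$. ∎

### 4.2 Removing the first forward product

Fix a deterministic $(k,q)$-algorithm for $(A',b')$. If $k\ge1$, we may assume that it requests at least one forward product. Its *opening* is the part of the run before the first such product. If $k=0$, the opening is the whole run.

We give the algorithm $A'^Tb'$ at no charge. By orthonormalizing and padding, we may assume that the opening then consists of exactly $q$ products $A'^Ty_1,\dots,A'^Ty_q$, where $b',y_1,\dots,y_q$ are orthonormal. At most $q$ further transposed products follow the opening.

Put $F_i=O^Ty_i$ and $F=(F_1,\dots,F_q)$. Let $P$ be the orthogonal projector onto the span of $b',F_1,\dots,F_q$. Since $A'^Ty_i=(BQ+Q')^TF_i$, the whole opening is a function of $(F,PB)$.

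Let $x^\circ$ be the first vector that the algorithm multiplies by $A'$, or its output if $k=0$. Let $z=Qx^\circ/\|Qx^\circ\|$, with $z=e^1$ if $Qx^\circ=0$. Then $z$ is also a function of $(F,PB)$.

Condition on $(A,\pi,c,Z)$. Given $F_1,\dots,F_{i-1}$, the vector $y_i$ is determined, and $O$ is uniform among the orthogonal matrices that fix $b'$ and map $F_l$ to $y_l$ for $l<i$. Hence $F_i$ is uniform on the unit sphere orthogonal to $b',F_1,\dots,F_{i-1}$. This has two consequences.

**(I)** The frame $F$ is uniformly distributed in the orthogonal complement of $b'$, and is independent of $(A,\pi,c,Z)$.

**(II)** Given $(A,\pi,c,F,PZ,O)$, the columns of $(I-P)Z$ are independent standard Gaussian vectors in the range of $I-P$. Indeed, the conditional law of $O$ given $(A,\pi,c,Z,F)$ depends on $Z$ only through the $y_i$, hence only through $PZ$.

**Lemma 4.2** *The integers $m'$ and $n'$ can be chosen, independently of the algorithm, so that $\Pr(\mathcal N)\ge1-\eta$ and $\Pr(\|A\Pi z\|>\eta\sigma)\le2\eta$.*

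**Proof:** We have $b'^TA_i=\gamma b^TA_i$ and $b'^Ta=r$. By the second condition in (4), there is $\tau_i\in[-\gamma,\gamma]$ with $|b'^T(A_i-\tau_ia)|\le\eta$. By (I),

$$\mathbb E\|F^T(A_i-\tau_ia)\|^2\le \frac{5q}{m'-1}.$$

Choose $m'$ so large that the event

$$\mathcal E:\qquad\|P(A_i-\tau_ia)\|\le2\eta\ \text{ for all } i\le n$$

has probability at least $1-\eta$. Let $\Lambda$ be the volume of $S$ divided by the volume of a ball of radius $\eta$ in $R^{m'}$. This number does not depend on $n'$.

Condition on a value of $(A,F)$ in $\mathcal E$, and fix $i$. The point $c^*=\tau_ia+P(A_i-\tau_ia)$ satisfies $Pc^*=PA_i$, and the ball of radius $\eta$ about $c^*$ lies in $S$. Hence the law of $PB_{\pi(i)}$ is at most $\Lambda$ times the law of $PB_j$ for a decoy $j$.

Condition also on $\pi(l)$ and $B_{\pi(l)}$ for all $l\ne i$. The joint law of $(\pi(i),PB)$ is then at most $\Lambda$ times the law obtained by drawing column $\pi(i)$ as a decoy. Under the latter law, $\pi(i)$ is uniform on $n'-n+1$ indices and is independent of $PB$, hence of the unit vector $z$. It follows that

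$$\mathbb E\big[z_{\pi(i)}^2\mid\mathcal E\big]\le\frac{\Lambda}{n'-n+1},\qquad\text{and so}\qquad \mathbb E\big[\|A\Pi z\|\mid\mathcal E\big]\le2n\sqrt{\frac{\Lambda}{n'-n+1}} .$$

The last quantity is $o(\sigma)$ as $n'\to\infty$. Markov's inequality gives the second claim for large $n'$. Also $\Pr(\mathcal N)\to1$, because $\max_j\|Z_j\|=O(\sqrt{\ln n'})$ with probability tending to one. ∎

**Lemma 4.3** *Suppose $k\ge1$. Let $x'$ be the output of the algorithm, and define $x$ by (6). Then $\|b-Ax\|\ge\gamma^k-\eta$ with probability at least $1-4\eta$.*

**Proof:** Define

$$\tilde B=B-(I-P)A\Pi zz^T,\qquad \tilde A=O(\tilde BQ+Q').$$

Under the conditioning in (II), the vector $z$ is fixed. The matrices $B$ and $\tilde B$ are then isotropic Gaussians of variance $\sigma^2$ on the same affine space, and their means differ by at most $\|A\Pi z\|$ in Frobenius norm. Their total variation distance is thus at most $\|A\Pi z\|/\sigma$. By Lemma 4.2, the laws of $(A,\pi,O,B)$ and $(A,\pi,O,\tilde B)$ are within total variation distance $3\eta$.

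We now describe a randomized algorithm for $(A,b)$. It draws $\pi,c,Z,O$ itself and runs the opening on $A'$. This takes $q+1$ transposed products with $A$, after which it knows $P$, $PA$ and $z$. Since $P\tilde B=PB$, the opening would have been identical on $\tilde A$. It continues the run on $\tilde A$, using the identities

$$\tilde Bw=\Gamma w+(z^Tw)\,PA\Pi z+A\Pi\big(w-(z^Tw)z\big),$$

$$\tilde B^Ty=\Gamma^Ty+\Pi^TA^Ty-zz^T\Pi^T\big(A^Ty-(PA)^Ty\big).$$

Each product with $\tilde A$ costs one product of the same kind with $A$. For the first forward product, however, $w=Qx^\circ$ is a multiple of $z$, so no product with $A$ is needed. At the end, the output is transformed by (6).

This is a $(k-1,2q+1)$-algorithm for $(A,b)$. Its residual is therefore at least $\gamma^k-\eta$ with probability at least $1-\eta$. That residual is the same function of $(A,\pi,O,\tilde B)$ as $\|b-Ax\|$ is of $(A,\pi,O,B)$, and the lemma follows. ∎

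### 4.3 The lower bound

**Lemma 4.4** *For all $k\ge0$, $q\ge1$ and $\delta>0$ there is a $(k,q,\delta)$-hard pair.*

**Proof:** We use induction on $k$ and the construction above.

Suppose first that $k=0$. With probability at least $1-3\eta$, the event $\mathcal N$ holds and $\|A\Pi z\|\le\eta$. In that case $\|A\Pi Qx'\|\le\eta s$, and (7) and (5) give

$$\|b'-A'x'\|\ge\gamma+\kappa s-5\eta s\ge\gamma .$$

Suppose next that $k\ge1$. With probability at least $1-5\eta$, both $\mathcal N$ and the conclusion of Lemma 4.3 hold. By (5) we have $\kappa(\gamma^k-\eta)\ge4\eta$, so (7) gives

$$\|b'-A'x'\|\ge(\gamma+\kappa s)(\gamma^k-\eta)-4\eta s\ge\gamma^{k+1}-\eta .$$

In both cases, $(A',b')$ conditioned on $\mathcal N$ is $(k,q,\delta)$-hard by Lemma 4.1. ∎

**Theorem 4.1** *Let $C>1$, $k\ge0$, $q\ge1$, $\delta>0$ and $0<\epsilon<(1-C^{-2})^{(k+1)/2}$. There is a distribution on instances of one size in $\mathcal F(C)$ on which every randomized $(k,q)$-algorithm finds an $\epsilon$-solution with probability at most $\delta$.*

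**Proof:** Choose $r>1/C$ close to $1/C$, and then $\delta'\in(0,\delta]$ small, so that $r-\delta'\ge(1+\delta')/C$ and $\gamma^{k+1}-\delta'>\epsilon$. Let $(A,b)$ be $(k,q,\delta')$-hard. By Proposition 2.1, the instance $(A/(1+\delta'),b)$ lies in $\mathcal F(C)$. Scaling $A$ by a known constant does not change the residuals that an algorithm can attain. ∎

Theorems 3.1 and 4.1 together determine the dimension-free complexity.

**Corollary 4.1** *Let $C>1$ and $0<\epsilon<1$. Let $k^*$ be the least $k$ such that, for some finite $q$, a randomized $(k,q)$-algorithm finds an $\epsilon$-solution of every instance in $\mathcal F(C)$ with probability at least $1/2$. Then*

$$k^*=\left\lceil\frac{2\ln(1/\epsilon)}{-\ln(1-C^{-2})}\right\rceil-1 .$$

*In particular, $2(C^2-1)\ln(1/\epsilon)-1\le k^*\le2C^2\ln(1/\epsilon)$.* ∎

## 5 A Faster Algorithm When Powers of $\ln n$ Are Allowed

Let $d\in\mathcal F(C)$ and $0<\epsilon\le1/2$. In this section we write

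$$M=[-b,A],\quad N=n+1,\quad r=1/C,\quad \ell=\log_2(2N),\quad K=\lceil\log_2(1/\epsilon)\rceil .$$

A product with $M$ or $M^T$ costs one product with $A$ or $A^T$.

The algorithm halves the residual repeatedly by entropy projections [2]. Signed corrections are written as differences of positive vectors, as in [9]. As in [8], slow progress is charged to directions learned about the matrix, measured in a weighted Frobenius norm. The new point is a rule for updating the weights under which a single such budget pays for all the halvings in the second phase.

### 5.1 Procedure EP

For $p\ge0$ and $w>0$, let $D(p\|w)=\sum_j\big(p_j\ln(p_j/w_j)-p_j+w_j\big)$. The inequality $\ln s\le s-1$, applied to $s=\sqrt{w_j/p_j}$, gives

$$D(p\|w)\ge\|\sqrt p-\sqrt w\|^2, \tag{8}$$

where square roots are taken componentwise.

We maintain a subspace $U\subset R^m$ on which $M^T$ is known. Initially $U=\{0\}$, and $U$ is kept from one call to the next. Below, $B$ is either $M$ or $[M,-M]$.

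**Procedure EP**

- *Data:* $(B,w,g,\tau)$ with $w>0$, $g\in R^m$ and $\tau>0$.
- *Iteration $t$, $t\ge1$:*

  **Step 1** Let $p^t$ minimize $D(p\|w)$ subject to $p\ge0$ and $Bp-g\perp U$. This requires no product. Compute $f^t=Bp^t-g$.

  **Step 2** If $f^t=0$, return $\hat p=p^t$. If $\sum_{s\le t}\|f^s\|^{-2}\ge\tau^{-2}$, return the convex combination $\hat p$ of $p^1,\dots,p^t$ with weights proportional to $\|f^s\|^{-2}$.

  **Step 3** Let $u^t=f^t/\|f^t\|$. Compute $M^Tu^t$ and adjoin $u^t$ to $U$.

The vectors $f^t$ are mutually orthogonal, so the output satisfies $\|B\hat p-g\|\le\tau$. Let $h$ be the number of executions of Step 3. Then $h\le m\le n$, and the call uses $2h+1$ products.

By (3), the columns of $B$ positively span $R^m$, so $Bp=g$ has a strictly positive solution. Consequently $p^t>0$, and

$$p^t_j=w_j\exp(B_j^Ty^t)$$

for a multiplier $y^t$ in the current subspace $U$. Put $p^0=w$, $y^0=0$, $\phi_t=D(p^t\|w)$ and $\Phi=\phi_{h+1}$. We call $y^{h+1}$ the *final multiplier*.

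For $s\le t$ we have $\phi_t-\phi_s-D(p^t\|p^s)=(y^s)^TB(p^t-p^s)=0$. Hence, by (8),

$$\|\sqrt{p^t}-\sqrt{p^s}\|^2\le\phi_t-\phi_s. \tag{9}$$

**Lemma 5.1** *There is a vector $\zeta\ge0$ with $\|\zeta\|_1\le\ell^2\Phi$ such that $p^t\le2w+2\zeta$ for all $t$.*

**Proof:** We use the Rademacher-Menshov argument. Let $\zeta_j=\max_t\big(\sqrt{p^t_j}-\sqrt{w_j}\big)^2$, so that $p^t\le2w+2\zeta$.

Consider the dyadic intervals $[i2^l,(i+1)2^l]$ with integers $i,l\ge0$ that lie in $[0,h+1]$. Since $h+1\le N$, they have at most $\ell$ different lengths. Every interval $[0,t]$ splits into such intervals, at most one of each length. By the Cauchy-Schwarz inequality,

$$\zeta_j\le\ell\sum_{[s,s']\text{ dyadic}}\Big(\sqrt{p^{s'}_j}-\sqrt{p^{s}_j}\Big)^2 .$$

Sum over $j$. By (9), the intervals of any one length contribute at most $\Phi$ to the sum. ∎

**Lemma 5.2** *Suppose $\bar p\ge p^t$ for all $t$, and let $\Omega=\sum_{t=1}^h\sum_j\bar p_j(B_j^Tu^t)^2$. Then $h^3\le4\Phi\Omega/\tau^2$.*

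**Proof:** Let $1\le t\le h$. Since $f^{t+1}\perp u^t$, we have $\|f^t\|=(u^t)^TB(p^t-p^{t+1})$. Factor each $p^t_j-p^{t+1}_j$ as a difference of squares. The Cauchy-Schwarz inequality and (9) give

$$\|f^t\|\le2\sqrt{\phi_{t+1}-\phi_t}\ \Big(\sum_j\bar p_j(B_j^Tu^t)^2\Big)^{1/2}.$$

Therefore $\sum_{t\le h}\|f^t\|\le2\sqrt{\Phi\Omega}$. The procedure did not stop at iteration $h$, so $\sum_{t\le h}\|f^t\|^{-2}<\tau^{-2}$. By Hölder's inequality,

$$h^3\le\Big(\sum_{t\le h}\|f^t\|\Big)^2\sum_{t\le h}\|f^t\|^{-2}\le4\Phi\Omega/\tau^2.\qquad∎$$

### 5.2 Algorithm REP

Algorithm REP (reweighted entropy projections) seeks $z\ge0$ with $Mz$ close to $b/\|b\|$. Its first phase adds only nonnegative corrections. Once the residual is small compared with the components of $z$, the second phase can use signed corrections. Put

$$\lambda=\frac{r}{\ell^3\sqrt K}.$$

**Algorithm REP**

- *Data:* $(A,b,C,\epsilon)$.

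  **Step 0** If $m\le2(CK)^{2/3}\ell^{1/3}$, read $A$ with $m$ transposed products and return an exact solution. Otherwise set $z=w=\mathbf 1/N$. Throughout, $v$ denotes $b/\|b\|-Mz$.

  **Step 1 (first phase)** While $\|v\|>\max\{\epsilon,\lambda/(20N)\}$: call EP with data $(M,\ \mathbf 1/N,\ rv/\|v\|,\ r/2)$, and add $(\|v\|/r)\hat p$ to $z$.

  **Step 2 (second phase)** While $\|v\|>\epsilon$: call EP with data $([M,-M],\ (w,w),\ \lambda v/\|v\|,\ \lambda/2)$. Let $(\hat p^+,\hat p^-)$ be its output and $y$ its final multiplier. Add $(\|v\|/\lambda)(\hat p^+-\hat p^-)$ to $z$, and replace each $w_j$ by $w_j\cosh(M_j^Ty)$.

  **Step 3** Write $\|b\|z=(\mu,x)$ with $\mu\in R$, and return $x/(1+\mu)$.

Initially $\|v\|\le2$, and every call at least halves $\|v\|$. One product gives the initial $v$, and later values follow from the products made by EP. The second phase starts with $\|v\|\le1$, so it makes at most $K$ calls. We index their quantities by $i$.

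**Lemma 5.3** *In the second phase, $\sum_i\Phi_i\le\ell^{-2}$. Moreover, a single vector $\bar p$ with $\|\bar p\|_1\le10$ dominates all iterates $p^t$ of all calls in that phase.*

**Proof:** Let $g_i$ and $y_i$ be the target and the final multiplier of call $i$. Let $w^i$ be the weights after that call, with $w^0=\mathbf 1/N$. The last iterate of the call has components $w^{i-1}_j\exp(\pm M_j^Ty_i)$, whose sum is $2\|w^i\|_1$. By the definition of $D$,

$$\Phi_i=y_i^Tg_i-2\|w^i\|_1+2\|w^{i-1}\|_1. \tag{10}$$

The weights never decrease. Let $\bar w$ be their final value, and put $W=\|\bar w\|_1\ge1$. Then $\sum_j\prod_i\cosh(M_j^Ty_i)=NW$, and Lemma 2.1 gives

$$r\sqrt{\textstyle\sum_i\|y_i\|^2}\le\ln(2NW).$$

Sum (10) over $i$, and use $\|g_i\|=\lambda$:

$$\sum_i\Phi_i+2(W-1)\le\lambda\sqrt K\sqrt{\textstyle\sum_i\|y_i\|^2}\le\frac{\ln(2NW)}{\ell^3}\le\frac1{\ell^2}+(W-1).$$

Hence $\sum_i\Phi_i\le\ell^{-2}$ and $W\le2$.

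Let $\zeta^i$ be the vector of Lemma 5.1 for call $i$, and take $\bar p=2(\bar w,\bar w)+2\sum_i\zeta^i$. Then $\|\bar p\|_1\le4W+2\le10$. ∎

**Theorem 5.1** *Let $d\in\mathcal F(C)$ and $0<\epsilon\le1/2$. The deterministic algorithm REP returns an $\epsilon$-solution after*

$$O\Big(\big(C\ln(1/\epsilon)\big)^{2/3}\ln^{5/3}(2n)\Big)$$

*products, with an absolute implied constant.*

**Proof:** This is clear if the algorithm stops at Step 0, so suppose that it does not.

*Correctness.* After the first phase, $z\ge\mathbf 1/N$. If the second phase makes any call, then it starts with $\|v\|\le\lambda/(20N)$. By Lemma 5.3, each of its calls changes $z$ by at most $10\|v\|/\lambda$ in the $L_1$ norm. These changes sum to at most $1/N$, so $z$ stays nonnegative. The returned vector has residual $\|b\|v/(1+\mu)$ and is therefore an $\epsilon$-solution.

*Cost of the first phase.* Since Step 0 did not stop the algorithm, Proposition 2.2 gives

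$$CK\le N^{3/2}\qquad\text{and}\qquad K\le C^2\ell .$$

The first inequality implies $\log_2(40N/\lambda)=O(\ell)$. So the first phase makes $O(\min\{K,\ell\})=O(K^{2/3}\ell^{1/3})$ calls.

In each of them the target has norm $r$. By (3), it equals $Mp$ for a probability vector $p$, whence $\Phi\le\ln N\le\ell$. The $u^t$ are orthonormal and the columns of $M$ have norm at most one. Lemma 5.1 therefore lets us take $\Omega\le2+2\ell^3$ in Lemma 5.2, which gives $h^3\le64C^2\ell^4$. The first phase thus uses $O((CK)^{2/3}\ell^{5/3})$ products.

*Cost of the second phase.* Use the vector $\bar p$ of Lemma 5.3 for every call. Because $U$ is never reset, the vectors $u^t$ from all calls together are orthonormal. Hence $\sum_i\Omega_i\le\|\bar p\|_1\le10$. By Lemma 5.2 and Hölder's inequality,

$$\sum_ih_i\le\Big(\frac{16}{\lambda^2}\Big)^{1/3}\sum_i(\Phi_i\Omega_i)^{1/3}\le\Big(\frac{16}{\lambda^2}\cdot\frac1{\ell^2}\cdot10\cdot K\Big)^{1/3}=\big(160\,C^2K^2\ell^4\big)^{1/3}.$$

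This phase uses at most $2\sum_ih_i+K$ products. Finally, $K\le C^2\ell$ implies $K\le(CK)^{2/3}\ell^{1/3}$. ∎

## 6 A Lower Bound for Systems of Polynomial Size

We now show that the exponents $2/3$ in Theorem 5.1 cannot be lowered. The unexplored part of a Gaussian matrix remains Gaussian, a property that Braverman, Hazan, Simchowitz and Woodworth [1] used to prove query lower bounds. We combine it with a determinant identity, which limits how close an algorithm can come to the kernel.

**Lemma 6.1** *Let $H$ be an $m\times(m+p)$ standard Gaussian matrix, with $p\ge1$. Suppose that a procedure makes fewer than $k$ products with $H$ or $H^T$, where $2k+1\le m$, and returns a unit vector $x$. Then*

$$\mathbb E\,\ln\frac1{\operatorname{dist}(x,\ker H)^2}\le p .$$

**Proof:** We may assume that the procedure is deterministic and makes exactly $k$ products, the last being $Hx$. Put $\nu=m+p$. We reveal more than the procedure asks for. After $i$ products we maintain a factorization

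$$H=L_i\begin{pmatrix}D_i&0\\0&H_i\end{pmatrix}R_i$$

with the following properties.

- The matrices $L_i,D_i,R_i$ and all answers so far are determined by what has been revealed.
- $|\det L_i|=|\det R_i|=1$ and $D_i=\operatorname{diag}(\alpha_0,\dots,\alpha_{i-1})$.
- Given what has been revealed, $H_i$ is an $(m-i)\times(\nu-i)$ standard Gaussian matrix.
- The last $\nu-i$ rows of $R_i$ form a matrix $T_i$ with orthonormal rows, and $T_iw=0$ for every forward product $Hw$ requested so far.

Start with $H_0=H$ and identity matrices $L_0,R_0$.

Suppose the next product is $Hw$. It is determined by $H_iT_iw$. Choose a unit vector $\xi$ of which $T_iw$ is a multiple, and reveal $H_i\xi$. Put $\alpha_i=\|H_i\xi\|$. Let $V$ and $V'$ be orthogonal matrices, chosen from the revealed data, with first columns $\xi$ and $H_i\xi/\alpha_i$. Then

$$V'^TH_iV=\begin{pmatrix}\alpha_i&c^T\\0&H_{i+1}\end{pmatrix}=\begin{pmatrix}\alpha_i&0\\0&H_{i+1}\end{pmatrix}\begin{pmatrix}1&c^T/\alpha_i\\0&I\end{pmatrix}.$$

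Reveal $c$ as well. By orthogonal invariance, $H_{i+1}$ is still standard Gaussian, and $\alpha_i^2\sim\chi^2_{m-i}$. Absorb the orthogonal and triangular factors into $L_{i+1}$ and $R_{i+1}$. Then $T_{i+1}$ is $V^TT_i$ without its first row, and all four properties persist.

A transposed product is handled symmetrically. The triangular factor now appears on the left, $T_{i+1}$ has the same form, and $\alpha_i^2\sim\chi^2_{\nu-i}$.

Let the columns of $Y$ and $Y_k$ be orthonormal bases of $\ker H$ and $\ker H_k$. Both kernels have dimension $p$ almost surely. The matrix $J=T_k^TY_k$ has orthonormal columns, and $J^Tx=0$. Moreover,

$$\begin{pmatrix}H\\J^T\end{pmatrix}=\begin{pmatrix}L_k&0\\0&I\end{pmatrix}\begin{pmatrix}D_k&0\\0&H_k\\0&Y_k^T\end{pmatrix}R_k .$$

Taking squared determinants of both sides gives

$$\det(HH^T)\,\det(J^TY)^2=\det(H_kH_k^T)\prod_{i<k}\alpha_i^2. \tag{11}$$

Let $y$ be a unit vector in $\ker H$ making the smallest angle with $x$. Since $J^Tx=0$, the norm $\|J^Ty\|$ is at most the sine of that angle, which is $\operatorname{dist}(x,\ker H)$. All singular values of $J^TY$ are at most one. Hence

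$$|\det(J^TY)|\le\operatorname{dist}(x,\ker H).$$

Write $\psi(j)=\mathbb E\ln\chi^2_j$. By Gram-Schmidt orthogonalization of the rows,

$$\mathbb E\ln\det(HH^T)=\sum_{0\le i<m}\psi(\nu-i),\qquad \mathbb E\ln\det(H_kH_k^T)=\sum_{k\le i<m}\psi(\nu-i).$$

Also $\mathbb E\ln\alpha_i^2\ge\psi(m-i)$. So (11) yields

$$\mathbb E\ln\frac1{\operatorname{dist}(x,\ker H)^2}\le\sum_{i<k}\big(\psi(m-i+p)-\psi(m-i)\big).$$

For independent chi-square variables and $j>2$,

$$\psi(j+p)-\psi(j)=\mathbb E\ln(1+\chi_p^2/\chi_j^2)\le \frac p{j-2}.$$

Here $j=m-i\ge k+2$, so each of the $k$ terms is at most $p/k$. ∎

We also use Proposition 10.2 of Halko, Martinsson and Tropp [6]: if $G$ is an $m\times(m+p)$ standard Gaussian matrix with $m,p\ge2$, then its least singular value satisfies

$$\mathbb E\,[1/s_{\min}(G)]\le e\sqrt{m+p}\,/\,p. \tag{12}$$

**Theorem 6.1** *There are absolute constants $c_0,C_0>0$ with the following property. Let $C\ge C_0$ and $e^{-C^2}\le\epsilon\le1/C$. There is a distribution on instances in $\mathcal F(C)$ with $n\le C^2$ on which every randomized algorithm that makes at most*

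$$c_0\big(C\ln(1/\epsilon)\big)^{2/3}$$

*products finds an $\epsilon$-solution with probability at most $1/8$.*

**Proof:** Put

$$p=2+\lfloor10^{-5}\ln(1/\epsilon)\rfloor,\qquad m=\lfloor(Cp/120)^{2/3}\rfloor .$$

For large $C$ we have $p\le(C/120)^2$, and hence $p\le m\le(C/120)^2$. It suffices to treat algorithms that make at most $m/4$ products.

Let $H=[g,G]$ be standard Gaussian, with $g\in R^m$ and $G$ of size $m\times(m+p)$. Define

$$A=\frac{[G,-G]}{2\sqrt m},\qquad b=\frac g{\|g\|}.$$

Then $n\le4m\le C^2$. Let $\mathcal G$ be the event that all columns of $H$ have norm at most $2\sqrt m$ and that $s_{\min}(G)\ge p/(40\sqrt m)$. By Gaussian concentration, (12) and Markov's inequality,

$$\Pr(\mathcal G)\ge0.9-(2m+1)e^{-m/2}\ge0.8$$

for large $C$. On $\mathcal G$ we have $\|d\|=1$, and every unit vector $y$ satisfies

$$\max_jA_j^Ty\ge\frac{\|G^Ty\|}{2\sqrt m\sqrt{2m}}\ge\frac p{120\,m^{3/2}}\ge\frac1C .$$

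Thus $d\in\mathcal F(C)$ on $\mathcal G$, by Proposition 2.1.

If the algorithm returns $x=(x^+,x^-)$, then $b-Ax=H\xi$, where

$$\xi=\Big(\frac1{\|g\|},\ \frac{x^--x^+}{2\sqrt m}\Big).$$

Computing $\xi$ takes at most $m/4+1$ products with $H$ or $H^T$, including one to read $g$. Apply Lemma 6.1, with $p+1$ in place of $p$, and then Markov's inequality. Except with probability $0.1$,

$$\operatorname{dist}(\xi,\ker H)\ge e^{-5(p+1)}\|\xi\| .$$

Suppose this inequality and $\mathcal G$ both hold. Then $s_{\min}(H)\ge s_{\min}(G)$ and $\|\xi\|\ge1/(2\sqrt m)$. Also $p/m\ge C^{-2/3}\ge\epsilon^{2/3}$. Therefore

$$\|b-Ax\|\ge\frac p{80m}\,e^{-5(p+1)}\ge\frac{e^{-15}}{80}\,\epsilon^{0.7}>\epsilon,$$

where the last step holds for large $C_0$ because $\epsilon\le1/C_0$. Conditioned on $\mathcal G$, the algorithm succeeds with probability at most $0.1/0.8=1/8$. ∎

## 7 Discussion

**Algorithm CLS.** For $C\ge2$ and $\epsilon\le1/C$, the bound (2) matches Corollary 4.1 up to an absolute constant. For larger $\epsilon$, algorithm MP removes the term $C^2\ln C$ on systems of the form (1). No dimension-free analysis of any matrix-vector algorithm can go further.

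**Von Neumann's algorithm.** Section 3 of [5] treats the system $Mx=g$ with $x$ in the simplex. It proves the contraction factor $\sqrt{1-r^2/\|M-g\mathbf 1^T\|^2}$, where $r$ is the depth of $g$ in the convex hull of the columns. This factor is also the best dimension-free one.

To see this, take $M=A$ and $g=\theta b$, with $(A,b)$ from Theorem 4.1 and $0<\theta<1/C$. By (4), the depth is at least $1/C-\theta$, and $\|M-g\mathbf 1^T\|\le1+\theta$. If $x$ has residual $\theta\epsilon$, then $x/\theta$ is an $\epsilon$-solution of (1). So no residual below $\theta(1-C^{-2})^{(k+1)/2}$ can be guaranteed with $k$ forward products. Now take $k$th roots, let $k\to\infty$, and then let $\theta\to0$.

**The semi-definite cone.** Given (1), consider $A\operatorname{diag}(X)=b$, $X\succeq0$, with the trace norm on $X$. The operator norm is unchanged. The distance to infeasibility does not decrease, as one sees by restricting a perturbed operator to diagonal matrices. Products correspond one for one, and the diagonal of an $\epsilon$-solution is an $\epsilon$-solution of (1). Hence Theorems 4.1 and 6.1 hold for this cone as well.

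**Very small tolerances.** By Proposition 2.2, $2C^2\ln(2n+2)$ transposed products reveal $A$ and so give an exact solution. For large $C$, Theorem 6.1 shows that $\Omega(C^2)$ products are needed for every $\epsilon\le e^{-C^2}$. Thus, up to the factor $\ln n$, the complexity stops growing at that tolerance.

**Size of the hard instances.** The instances of Section 4 are extremely large, and we have not tried to make them small. Exponential growth in $q$ is unavoidable. A hard instance must have $m>q$, and Proposition 2.2 then forces $2n+2>e^{q/(2C^2)}$.

**What is not proved.** A factor $\ln^{5/3}n$ separates Theorems 5.1 and 6.1, and Theorem 6.1 does not cover $\epsilon>1/C$. Algorithm REP solves an entropy minimization problem at every iteration, so Theorem 5.1 bounds products and not arithmetic work. We have not treated infeasible instances, for which finding a certificate is the linear separation problem studied in [8], [10] and [17].
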